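\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sp}{\mathcal{S}_+}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Bayesian Inference with Shaped Deep MLPs\\ via a Direct Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The predictions of a Bayesian neural network are determined by its partition function. For shaped non-linear MLPs whose depth ($L$) and width ($N$) grow proportionally, Hanin and Jiang \cite{HJ26} showed that this function converges to the partition function of the Neural Covariance SDE. Their proof rests on the functional limit theorems of \cite{LNR22}. We give a short proof that uses no diffusion approximation theorem. We drive the network and the SDE with the same noise and apply Gr\"onwall's inequality to a smoothed Bures distance between their kernels. One argument covers ReLU and smooth activations, every positive temperature, and arbitrary inputs, including linearly dependent ones.
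\end{abstract}

\section{Introduction}
When a Multi-layer Perceptron (MLP) is about as deep as it is wide, the small fluctuations of its layers accumulate and its prior is no longer a Gaussian process. If the activation is shaped to be close to the identity, the random Gram matrix of the hidden features is instead described by the Neural Covariance SDE (NSDE) of Li, Nica and Roy \cite{LNR22}. Hanin and Jiang \cite{HJ26} developed Bayesian inference in this regime. Their main theorem identifies the limit of the network's partition function as an expectation under the NSDE.

That theorem concerns only the last layer, but its proof passes through convergence of the entire kernel trajectory in the Skorokhod topology. Can one compare the last layer to the SDE directly? In this work we do so with three elementary steps: an expansion of one layer, an inequality for a distance between kernels, and Gr\"onwall's lemma. No result of \cite{HJ26} or \cite{LNR22} is assumed.

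\subsection{Preliminaries and setup}
Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, and activations act on vectors entrywise.

\paragraph{Model.}
The network $f(\cdot;\Theta):\R^{N_0}\to\R$ has $L$ hidden layers of width $N$:
\begin{equation}\label{eq:mlp}
z_1=\frac{W_0x}{\sqrt{N_0}},\qquad z_{\ell+1}=\frac{W_\ell\,\varphi(z_\ell)}{\sqrt N},\qquad f(x;\Theta)=\frac{W_{\rm out}\,\varphi(z_L)}{\sqrt N}.
\end{equation}
Under the prior the weights are i.i.d.\ $\N(0,1)$. The activation is $\varphi=\sqrt c\,\phi_s$, normalized by $c^{-1}=\E_{g\sim\N(0,1)}[\phi_s(g)^2]$.

\paragraph{Shaped activations.}
Fix $\alpha=\alpha_{\rm act}>0$ and let $s=\sqrt{N/\alpha}$. The \emph{ReLU case} and the \emph{smooth case} are, respectively,
\[
\phi_s(x)=x+\frac{c_+\max(x,0)+c_-\min(x,0)}{s}\qquad\text{and}\qquad \phi_s(x)=s\,\phi(x/s).
\]
Here $c_\pm\in\R$. As in \cite{HJ26}, the function $\phi\in C^4(\R)$ has $\phi(0)=0$, $\phi'(0)=1$, a polynomially bounded fourth derivative, and $\frac34\phi''(0)^2+\phi'''(0)\le0$.

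\paragraph{Partition function.}
Given data $\D=\{(x_\mu,Y_\mu)\}_{\mu=1}^P$, a test input $x_0$ and an inverse temperature $\beta$, set
\[
Z_\beta^{(N,L,\D)}(x_0,\kappa)\triangleq(2\pi\beta)^{P/2}\,\E_{\rm prior}\exp\Big[-\frac\beta2\sum_{\mu=1}^P\big(f(x_\mu;\Theta)-Y_\mu\big)^2-i\kappa f(x_0;\Theta)\Big].
\]
Dividing by the value at $\kappa=0$ gives the characteristic function $\E_{\rm post}[e^{-i\kappa f(x_0;\Theta)}]$ of the predictive posterior.

\paragraph{Conjugate kernel.}
Let $m=P+1$, list the inputs as $x_1,\dots,x_P,x_0$, and let $\Sp$ be the cone of positive semidefinite $m\times m$ matrices. Define
\[
\Phi^{(0)}_{\mu\nu}=\frac{\langle x_\mu,x_\nu\rangle}{N_0},\qquad \Phi^{(\ell)}_{\mu\nu}=\frac{\langle\varphi(z_\ell(x_\mu)),\varphi(z_\ell(x_\nu))\rangle}{N}.
\]
Given the first $\ell$ layers, the $N$ neurons of the next layer, evaluated on the $m$ inputs, are i.i.d.\ $\N(0,\Phi^{(\ell)})$. So the kernels form a Markov chain with transition
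\begin{equation}\label{eq:chain}
\Psi\longmapsto\frac1N\sum_{i=1}^N\varphi(Sg_i)\varphi(Sg_i)^\top,\qquad g_i\ \text{i.i.d.}\ \N(0,I_m),
\end{equation}
where $S$ is \emph{any} square matrix with $SS^\top=\Psi$. Given all hidden layers, the vector of outputs is $\N(0,\Phi^{(L)})$.

\section{Main idea: one noise for the network and the SDE}
Let $B_t=(\tilde B_t+\tilde B_t^\top)/\sqrt2$, where $\tilde B$ is an $m\times m$ matrix of independent Brownian motions. The NSDE is
\begin{equation}\label{eq:sde}
d\Phi_t=\alpha\,b(\Phi_t)\,dt+\Phi_t^{1/2}\,dB_t\,\Phi_t^{1/2},\qquad\Phi_0=\Phi^{(0)}.
\end{equation}
With $\rho=\Phi_{\mu\nu}/\sqrt{\Phi_{\mu\mu}\Phi_{\nu\nu}}$, its drift in the ReLU and smooth cases is
\begin{align}
b_{\mu\nu}(\Phi)&=\frac{(c_+-c_-)^2}{2\pi}\sqrt{\Phi_{\mu\mu}\Phi_{\nu\nu}}\,\big(\sqrt{1-\rho^2}-\rho\arccos\rho\big),\label{eq:brelu}\\
b_{\mu\nu}(\Phi)&=\frac{\phi''(0)^2}{4}\big(\Phi_{\mu\mu}\Phi_{\nu\nu}+2\Phi_{\mu\nu}^2-3\Phi_{\mu\nu}\big)+\frac{\phi'''(0)}{2}\Phi_{\mu\nu}\big(\Phi_{\mu\mu}+\Phi_{\nu\nu}-2\big),\label{eq:bsmooth}
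\end{align}
where \eqref{eq:brelu} is zero if $\Phi_{\mu\mu}\Phi_{\nu\nu}=0$. A \emph{solution} means a continuous $\Sp$-valued weak solution defined for all $t\ge0$. The following is Theorem 1 of \cite{HJ26}.

\begin{theorem}[Convergence of the partition function]\label{thm:main}
Fix $\D$, $x_0\in\R^{N_0}$, $\kappa\in\R$, $t^\star>0$ and $0<\beta<\infty$, and put $\tau^\star=Pt^\star$. In both the ReLU and smooth cases, \eqref{eq:sde} has a solution. For every solution, as $N,L\to\infty$ with $L/N\to t^\star$,
\[
Z_\beta^{(N,L,\D)}(x_0,\kappa)\longrightarrow Z_\beta^{(\tau^\star)}(x_0,\kappa)\triangleq\int_{\R^P}e^{-\frac{|p|^2}{2\beta}+ip^\top Y}\,\E\big[e^{-\frac12v^\top\Phi_{t^\star}v}\big]\,dp,
\]
where $v=[p^\top,\kappa]^\top$.
\end{theorem}

In \cite{HJ26} the SDE is run on the clock $\tau=Pt$, with $c_{\rm act}=\alpha/P$. The quantity called $s_{\tau^\star}(v)$ there is $v^\top\Phi_{t^\star}v$.

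The idea of the proof is as follows. To leading order, the randomness in \eqref{eq:chain} is the Wishart matrix $\frac1N\sum_ig_ig_i^\top$, which depends on neither the state nor the activation. The central limit theorem couples its fluctuation to an increment of $B$. The network and the SDE then take nearly the same Euler steps, and one would like to apply Gr\"onwall's inequality to their squared distance.

The Frobenius distance is unsuitable, because the noise coefficient is not Lipschitz near singular matrices: at $\diag(1,\delta)$ the off-diagonal noise has size $\sqrt\delta$. We instead measure the distance between the best-aligned \emph{factors} of the two kernels, which is the Bures distance. The freedom to choose $S$ in \eqref{eq:chain} lets us realign the factors at every layer.

\paragraph{Assumptions.}
We place no condition on the data. In particular, we do not need $P<N_0$ or a full-rank training Gram matrix. Even under those assumptions, $\Phi_0$ is singular whenever $x_0$ lies in the span of the training inputs, so singular kernels are part of the original statement.

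\section{Relation to prior literature}
\paragraph{Proportional limits.}
The NSDE, its drifts, the sign condition on $\phi$, and the view of a layer as an Euler step all come from \cite{LNR22}; see also \cite{LN24}. The proof in \cite{LNR22} expands the means and covariances of the kernel increments separately for the two classes of activations. It then passes from generators to Feller semigroups to convergence in Skorokhod space, and analyzes explosion. Starting from these results, \cite{HJ26} removes the stopping times, transfers positivity to the limit, and concludes with a standard Gaussian integral and dominated convergence.

We keep that concluding step and replace everything before it. No semigroups, path-space topology or prior uniqueness theorem are needed, and the covariance of the non-linear increments is never computed. We do not prove convergence of paths, which Theorem~\ref{thm:main} does not require.

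The closest argument to ours is in \cite[Theorem 2.1]{LDNR26}. There the kernel of a \emph{linear} network with positive definite $\Phi_0$ is written as an Euler scheme with Wishart noise, and the diffusion approximation of \cite{LNR22} is then invoked. Our Lemma~\ref{lem:layer} is the non-linear version of that representation. Linear networks can also be treated by Bartlett's decomposition \cite{BLR24}.

\paragraph{Couplings and distances.}
The Bures distance and its optimal factors are classical; see \cite{BJL19}. Layer-by-layer Wasserstein couplings were used for networks of fixed depth in \cite{BT22}. Smoothing a distance before applying Gr\"onwall's lemma is in the spirit of Yamada and Watanabe \cite{YW71}, and our use of the trace is the usual Lyapunov argument of Khasminskii. The contribution here is Lemma~\ref{lem:key} and the resulting direct proof.

\section{Overview of the technical steps}
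Each \texttt{Takeaway} below summarizes one appendix. We write $h=1/N$.
\begin{itemize}
\item \texttt{Takeaway 1}: \textbf{A layer is an Euler step.} Both activations have the form $\varphi(x)=x+\psi(x)/s+O(s^{-2})$ with $\psi$ even. By parity the non-linearity has no mean effect at order $1/s$. Averaging over $N$ neurons makes its variance $O(h^2)$, so it only contributes a drift (Appendix~\ref{app:layer}).
\item \texttt{Takeaway 2}: \textbf{The Bures distance is stable.} Let $V$ be the squared Bures distance between $\Phi+\eps^2I$ and $\Psi+\eps^2I$. Under a common noise and on bounded sets, its drift is at most $C(V+\eps^2)$, with $C$ independent of $\eps$ (Appendix~\ref{app:bures}).
\item \texttt{Takeaway 3}: \textbf{Gr\"onwall's lemma concludes.} Applied to the trace, it keeps both kernels bounded with high probability. Applied to $V$, it keeps them within $O(\eps)$ of each other (Appendix~\ref{app:conv}).
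\end{itemize}
Existence of a solution is checked in Appendix~\ref{app:exist}. We also recover the first-order expansion in $\tau$ from \cite{HJ26} (Corollary~\ref{cor:first}). All of our statements are at fixed $P$.

\appendix

\section{Computing the prior: one layer}\label{app:layer}
\subsection{A common form for the drift}
Define functions $\psi$ and $\lambda$ by
\[
\begin{array}{llll}
\text{ReLU:}& a=\frac12(c_+-c_-),&\psi(x)=a|x|,&\lambda(q)=-\frac12a^2,\\[4pt]
\text{smooth:}& a=\frac12\phi''(0),&\psi(x)=ax^2,&\lambda(q)=\frac12\phi'''(0)(q-1)-\frac32a^2.
\end{array}
\]
For $z\sim\N(0,\Phi)$ we have the classical Gaussian moments (see \cite{CS09} for the first)
\[
\E|z_\mu z_\nu|=\tfrac2\pi\sqrt{\Phi_{\mu\mu}\Phi_{\nu\nu}}\big(\sqrt{1-\rho^2}+\rho\arcsin\rho\big),\qquad
\E[z_\mu^2z_\nu^2]=\Phi_{\mu\mu}\Phi_{\nu\nu}+2\Phi_{\mu\nu}^2.
\]
Hence \eqref{eq:brelu} and \eqref{eq:bsmooth} both read
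\begin{equation}\label{eq:b}
b(\Phi)=\Lambda\Phi+\Phi\Lambda+\E[\psi(z)\psi(z)^\top],\qquad\Lambda=\diag\big(\lambda(\Phi_{\mu\mu})\big).
\end{equation}
The drift is continuous on $\Sp$ and grows at most quadratically. Its diagonal is given by $\alpha b_{\mu\mu}=\gamma\,\Phi_{\mu\mu}(1-\Phi_{\mu\mu})$, where $\gamma=0$ in the ReLU case and $\gamma=-\alpha(\frac34\phi''(0)^2+\phi'''(0))\ge0$ in the smooth case. Therefore
\begin{equation}\label{eq:trace}
\alpha\Tr b(\Phi)\le\gamma\Tr\Phi .
\end{equation}

\subsection{The Euler step}
Let $\xi$ have the law of $B_1$, and let $\xi^N=N^{-1/2}\sum_{i\le N}(g_ig_i^\top-I)$. These two centered symmetric matrices have the same covariance, so $\xi^N\Rightarrow\xi$ by the central limit theorem. Skorokhod's representation makes the convergence almost sure, and since $\E|\xi^N|^2=\E|\xi|^2$ it then holds in $L^2$. Sampling the $g_i$ conditionally on $\xi^N$, we obtain for each $N$ a joint law of $(g_1,\dots,g_N,\xi)$ such that
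\begin{equation}\label{eq:clt}
\E|\xi^N-\xi|^2\to0 .
\end{equation}

\begin{lemma}[One layer]\label{lem:layer}
Under this joint law, for any $m\times m$ matrix $S$ and $\Psi=SS^\top$,
\[
\frac1N\sum_{i=1}^N\varphi(Sg_i)\varphi(Sg_i)^\top=\Psi+\alpha h\,b(\Psi)+\sqrt h\,S\xi S^\top+R,
\]
where $|\E R|+\E|R|^2=o(h)$, uniformly over $S$ in bounded sets.
\end{lemma}

\begin{proof}
Put $\theta=1/s=\sqrt{\alpha h}$. We first check that, for a suitable function $\chi$,
\begin{equation}\label{eq:phi}
\varphi(x)=x+\theta\psi(x)+\theta^2\chi(x)+O\big(\theta^3(1+|x|)^C\big).
\end{equation}
In the ReLU case let $a_1=\frac12(c_++c_-)$ and $\vartheta=\theta a/(1+\theta a_1)$. For small $\theta$ we have $\varphi(x)=(x+\vartheta|x|)/\sqrt{1+\vartheta^2}$, which gives \eqref{eq:phi} with $\chi(x)=-aa_1|x|-\frac12a^2x$. In the smooth case let $a_3=\frac16\phi'''(0)$. Taylor's theorem gives
\[
\phi_s(x)=x+\theta ax^2+\theta^2a_3x^3+O\big(\theta^3(1+|x|)^C\big),\qquad c^{-1}=1+\theta^2(3a^2+6a_3)+O(\theta^3),
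\]
so \eqref{eq:phi} holds with $\chi(x)=a_3x^3-(\frac32a^2+3a_3)x$. In both cases $\E[z_\mu\chi(z_\nu)]=\Psi_{\mu\nu}\lambda(\Psi_{\nu\nu})$ for $z\sim\N(0,\Psi)$, because $\E[z_\mu|z_\nu|]=0$ and $\E[z_\mu z_\nu^3]=3\Psi_{\mu\nu}\Psi_{\nu\nu}$.

Now let $\Omega(z)=\varphi(z)\varphi(z)^\top-zz^\top$. Its term of order $\theta$ is $z\psi(z)^\top+\psi(z)z^\top$, which is odd in $z$ and so has mean zero. By \eqref{eq:b} and \eqref{eq:phi},
\[
\E\,\Omega(z)=\alpha h\,b(\Psi)+O(h^{3/2}),\qquad\E|\Omega(z)|^2=O(h).
\]
The remainder in the statement is exactly
\[
R=\Big[\frac1N\sum_{i=1}^N\Omega(Sg_i)-\alpha h\,b(\Psi)\Big]+\sqrt h\,S(\xi^N-\xi)S^\top .
\]
The bracket has mean $O(h^{3/2})$ and, by independence, variance $O(h^2)$. The last term is centered and has second moment $o(h)$ by \eqref{eq:clt}.
\end{proof}

\section{Stability of the Bures distance}\label{app:bures}
Fix $\eps\in(0,1]$. For symmetric matrices $\Phi,\Psi\succ-\eps^2I$, define
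\[
A=(\Phi+\eps^2I)^{1/2},\qquad T=A^{-1}\big(A(\Psi+\eps^2I)A\big)^{1/2}A^{-1},\qquad A'=TA,
\]
and put $V(\Phi,\Psi)\triangleq|A-A'|^2$. These are smooth functions of $(\Phi,\Psi)$, with $T\succ0$, $A'A'^\top=\Psi+\eps^2I$ and $V(\Phi,\Phi)=0$. The factors $A,A'$ are optimal: for matrices $\Gamma,\Gamma'$ of the same shape,
\begin{equation}\label{eq:min}
\Gamma\Gamma^\top=\Phi+\eps^2I,\quad\Gamma'\Gamma'^\top=\Psi+\eps^2I\quad\Longrightarrow\quad V(\Phi,\Psi)\le|\Gamma-\Gamma'|^2 .
\end{equation}
Indeed, the cross terms cancel in $|\Gamma-\Gamma'|^2-|T^{1/2}\Gamma-T^{-1/2}\Gamma'|^2$. This difference is therefore the same for all such pairs, and at $(A,A')$ it equals $V$.

Write $A'=(\Psi+\eps^2I)^{1/2}Q$, so that $Q$ is orthogonal. For $\Phi,\Psi\in\Sp$ define the \emph{aligned roots} $S=\Phi^{1/2}$ and $S'=\Psi^{1/2}Q$. They are continuous in $(\Phi,\Psi)$ and satisfy $SS^\top=\Phi$ and $S'S'^\top=\Psi$. Moreover,
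\begin{equation}\label{eq:close}
\|A-S\|_{op},\ \|A'-S'\|_{op}\le\eps,\qquad\|A^{-1}\|_{op},\ \|A'^{-1}\|_{op}\le1/\eps .
\end{equation}
When both kernels are driven through these roots by the same noise, a function $U(\Phi,\Psi)$ has drift
\[
\G U\triangleq\alpha\,\nabla U\cdot\big(b(\Phi),b(\Psi)\big)+\tfrac12\,\E\,\nabla^2U[H,H],\qquad H=\big(S\xi S^\top,\,S'\xi S'^\top\big).
\]
Let $\K_r=\{(\Phi,\Psi)\in\Sp^2:\Tr\Phi+\Tr\Psi\le r\}$.

\begin{lemma}[Stability]\label{lem:key}
For each $r$ there is a constant $C_r$, independent of $\eps$, such that $\G V\le C_r(V+\eps^2)$ on $\K_r$.
\end{lemma}

\begin{proof}
We test \eqref{eq:min} on a curve of factors. Fix a symmetric matrix $\xi$. For square matrices $A,M,J$, a vector $w$ and small real $u$, consider the $m\times(m+1)$ matrix
\[
\Gamma=\Big[\,A(I+u\xi)^{1/2}+(uM+u^2J)(I+u\xi)^{-1/2},\ \ uw\,\Big].
\]
It is linear in $(A,M,J,w)$, and
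\begin{equation}\label{eq:gram}
\begin{aligned}
\Gamma\Gamma^\top=AA^\top&+u\big(A\xi A^\top+MA^\top+AM^\top\big)\\
&+u^2\big(JA^\top+AJ^\top+MM^\top+ww^\top\big)+O(u^3).
\end{aligned}
\end{equation}
Fix also $g\in\R^m$. With $A,S$ as above and $D=A-S$, choose
\[
M=-D\xi+\tfrac12D\xi D^\top A^{-\top},\qquad J=\big(\alpha\Lambda\Phi-\tfrac12MM^\top\big)A^{-\top},\qquad w=\sqrt\alpha\,\psi(Sg).
\]
Then \eqref{eq:gram} becomes
\[
\Gamma\Gamma^\top-\eps^2I=\Phi+u\,S\xi S^\top+u^2\alpha\big(\Lambda\Phi+\Phi\Lambda+\psi(Sg)\psi(Sg)^\top\big)+O(u^3).
\]
Define $\Lambda',M',J',w',\Gamma'$ in the same way from $\Psi,A',S'$, with the same $\xi$ and $g$. By \eqref{eq:min},
\[
V\big(\Gamma\Gamma^\top-\eps^2I,\ \Gamma'\Gamma'^\top-\eps^2I\big)\le|\Gamma-\Gamma'|^2 .
\]
Both sides are smooth near $u=0$ and agree there, so their $u^2$ coefficients obey the same inequality. Average over $\xi\sim B_1$ and $g\sim\N(0,I_m)$. By \eqref{eq:b}, the left coefficient averages to $\G V$. The right one is read from the trace of \eqref{eq:gram}, applied to $\Gamma-\Gamma'$. Thus
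\begin{equation}\label{eq:GV}
\G V\le\E\Big[2\langle A-A',J-J'\rangle+|M-M'|^2+|w-w'|^2\Big].
\end{equation}

It remains to bound these terms on $\K_r$, with constants $C$ independent of $\eps$. By \eqref{eq:close} and the identity $\Phi A^{-\top}=A-\eps^2A^{-\top}$,
\[
|M|\le\tfrac32\eps|\xi|,\qquad|J-\alpha\Lambda A|\le C\eps(1+|\xi|^2),
\]
and likewise for $M'$ and $J'$. Since $\Lambda$ is an affine function of $AA^\top$, we have $|\Lambda A-\Lambda'A'|\le C|A-A'|$. Since $|\psi(x)-\psi(y)|\le C(1+|x|+|y|)|x-y|$, we have
\[
\E|w-w'|^2\le C|S-S'|^2\le C(V+\eps^2).
\]
Substituting in \eqref{eq:GV} gives $\G V\le C(V+\eps\sqrt V+\eps^2)$, which proves the claim.
\end{proof}

\section{Convergence of the MLP to the SDE}\label{app:conv}
We use the following routine fact, proved in Appendix~\ref{app:exist}.

\begin{lemma}[Existence and moments]\label{lem:exist}
Equation \eqref{eq:sde} has a solution. Every solution satisfies $\sup_{t\le t_1}\E|\Phi_t|^k<\infty$ for all finite $t_1$ and $k\ge2$.
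\end{lemma}

\subsection{The coupling}
Fix $\eps$, $r$ and any solution $(\Phi_t,B_t)$, with filtration $(\mathcal F_t)$. Put $\xi_\ell=(B_{(\ell+1)h}-B_{\ell h})/\sqrt h$. Using fresh independent randomness for each $\ell$, sample $(g_{\ell,i})_{i\le N}$ given $\xi_\ell$ from the joint law in \eqref{eq:clt}. Let $\E_\ell$ denote conditioning on $\mathcal F_{\ell h}$ and on the samples with index less than $\ell$. The pair $(\xi_\ell,(g_{\ell,i})_i)$ is independent of this information.

Set $\Psi_0=\Phi_0$ and $X_\ell=(\Phi_{\ell h},\Psi_\ell)$. With $S_\ell,S'_\ell$ the aligned roots of $X_\ell$, define
\[
\Psi_{\ell+1}=\frac1N\sum_{i=1}^N\varphi(S'_\ell\, g_{\ell,i})\,\varphi(S'_\ell\, g_{\ell,i})^\top .
\]
By \eqref{eq:chain}, $\Psi_L$ has the law of $\Phi^{(L)}$. Let $\zeta=L\wedge\min\{\ell:X_\ell\notin\K_r\}$, and define $R_\ell$ by $X_{\ell+1}=X_\ell+\Delta_\ell+R_\ell$, where
\[
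\Delta_\ell=\alpha h\big(b(\Phi_{\ell h}),b(\Psi_\ell)\big)+\sqrt h\,\big(S_\ell\xi_\ell S_\ell^\top,\ S'_\ell\xi_\ell S_\ell'^\top\big).
\]
The remainders are negligible as $N\to\infty$:
\begin{equation}\label{eq:rem}
e_N\triangleq\E\sum_{\ell<\zeta}\big(|\E_\ell R_\ell|+\E_\ell|R_\ell|^2\big)\longrightarrow0 .
\end{equation}
Indeed, the network component contributes $L\cdot o(h)=o(1)$ by Lemma~\ref{lem:layer}. For the SDE component, write $\sigma(\Phi)=\Phi^{1/2}\otimes\Phi^{1/2}$ for the noise coefficient and set
\[
\omega_t=|b(\Phi_t)-b(\Phi_{h\lfloor t/h\rfloor})|+|\sigma(\Phi_t)-\sigma(\Phi_{h\lfloor t/h\rfloor})| .
\]
Stochastic integrals have zero conditional mean, so by It\^o's isometry this component contributes at most $C\,\E\int_0^{t^\star+1}(\omega_t+\omega_t^2)\,dt$ for large $N$. This tends to zero, because $\omega_t\to0$ by continuity and $\E\,\omega_t^4$ is uniformly bounded by Lemma~\ref{lem:exist}.

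\begin{lemma}[Gr\"onwall]\label{lem:gron}
Let $U$ be a smooth function on pairs of symmetric matrices, with bounded derivatives of orders one to three. Suppose that $U\ge0$ on $\Sp^2$ and $\G U\le C_0U$ on $\K_r$, where $C_0\ge0$. Then
\[
\limsup_{N\to\infty}\E\,U(X_\zeta)\le e^{C_0t^\star}U(X_0).
\]
\end{lemma}

\begin{proof}
On $\{\ell<\zeta\}$, Taylor's theorem gives
\begin{align*}
U(X_{\ell+1})&=U(X_\ell+\Delta_\ell)+\nabla U(X_\ell)\cdot R_\ell+O\big(|\Delta_\ell||R_\ell|+|R_\ell|^2\big),\\
\E_\ell\,U(X_\ell+\Delta_\ell)&=U(X_\ell)+h\,\G U(X_\ell)+O(h^{3/2}).
\end{align*}
Sum over $\ell<n\wedge\zeta$. Since $\E\sum_{\ell<\zeta}|\Delta_\ell|^2=O(1)$, Cauchy--Schwarz gives, uniformly in $n\le L$,
\[
\E\,U(X_{n\wedge\zeta})\le U(X_0)+O\big(\sqrt h+e_N+\sqrt{e_N}\big)+C_0h\sum_{\ell<n}\E\,U(X_{\ell\wedge\zeta}).
\]
By \eqref{eq:rem} and induction on $n$, we get $\E\,U(X_\zeta)\le(1+C_0h)^L\big(U(X_0)+o(1)\big)$.
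\end{proof}

\subsection{The partition function}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal E=\{X_\zeta\in\K_r\}$. On this event $\zeta=L$. Apply Lemma~\ref{lem:gron} first to $U=\Tr\Phi+\Tr\Psi$, for which $\G U\le\gamma U$ by \eqref{eq:trace}. Markov's inequality gives
\[
\limsup_N\P(\mathcal E^c)\le2e^{\gamma t^\star}\Tr\Phi_0/r .
\]
Next, take a smooth non-negative cutoff that equals one near $\K_r$ and has compact support in $\{\Phi,\Psi\succ-\eps^2I\}$. Apply Lemma~\ref{lem:gron} to its product with $V+\eps^2$. By Lemma~\ref{lem:key} and $V(X_0)=0$,
\[
\limsup_N\E\big[V(X_L)\mathbf 1_{\mathcal E}\big]\le e^{C_rt^\star}\eps^2 .
\]
On $\K_r$ we have $|\Phi-\Psi|=|AA^\top-A'A'^\top|\le2\sqrt{(r+m)V}$. So for any $F:\Sp\to[0,1]$ with Lipschitz constant $C_F$,
\[
\limsup_N\big|\E F(\Phi^{(L)})-\E F(\Phi_{Lh})\big|\le\frac{2e^{\gamma t^\star}\Tr\Phi_0}{r}+2C_F\sqrt{r+m}\;e^{C_rt^\star/2}\,\eps .
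\]
The left side depends on neither $\eps$ nor $r$. Let $\eps\to0$ and then $r\to\infty$. Since $\Phi_{Lh}\to\Phi_{t^\star}$ almost surely, we obtain
\begin{equation}\label{eq:weak}
\E F(\Phi^{(L)})\longrightarrow\E F(\Phi_{t^\star}).
\end{equation}

Finally, insert the identity $(2\pi\beta)^{P/2}e^{-\beta|y|^2/2}=\int e^{-|p|^2/(2\beta)+ip^\top y}\,dp$, with $y_\mu=Y_\mu-f(x_\mu;\Theta)$, in the definition of the partition function. The outputs are conditionally $\N(0,\Phi^{(L)})$, so Fubini's theorem gives
\[
Z_\beta^{(N,L,\D)}(x_0,\kappa)=\int_{\R^P}e^{-\frac{|p|^2}{2\beta}+ip^\top Y}\,\E F_v(\Phi^{(L)})\,dp,\qquad F_v(\Phi)\triangleq e^{-\frac12v^\top\Phi v}.
\]
On $\Sp$ each $F_v$ is Lipschitz with values in $[0,1]$. The theorem follows from \eqref{eq:weak} and dominated convergence.
\end{proof}

The first-order expansion of \cite{HJ26} follows, as it does there, from It\^o's formula.

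\begin{corollary}[First order in $\tau=LP/N$]\label{cor:first}
For $0<\beta<\infty$,
\[
\partial_\tau Z^{(\tau)}_\beta\Big|_{\tau=0}=\int_{\R^P}e^{-\frac{|p|^2}{2\beta}+ip^\top Y}F_v(\Phi_0)\Big[\frac{(v^\top\Phi_0v)^2}{4P}-\frac{c_{\rm act}}2\,v^\top b(\Phi_0)v\Big]dp .
\]
\end{corollary}

\begin{proof}
By It\^o's formula and Lemma~\ref{lem:exist}, the function $t\mapsto\E F_v(\Phi_t)$ has the continuous derivative $\E\big[F_v(\Phi_t)\big(\frac14(v^\top\Phi_tv)^2-\frac\alpha2v^\top b(\Phi_t)v\big)\big]$. This is $O(1+|v|^4)$ uniformly for $t\le1$, so we may differentiate under the integral, with $t=\tau/P$.
\end{proof}

\section{A technical lemma and its proof}\label{app:exist}
We use Skorokhod's existence theorem: an SDE on a Euclidean space with continuous coefficients has, from any initial point, a weak solution up to its explosion time \cite[Chapter IV, Theorem 2.3]{IW89}. It serves only to show that a solution exists.

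\begin{proof}[Proof of Lemma~\ref{lem:exist}]
Extend the coefficients of \eqref{eq:sde} to all symmetric matrices by evaluating them at the positive part $\Phi^+$, and take a weak solution up to explosion.

To see that it stays in $\Sp$, let $\eta(x)=e^{1/x}\mathbf 1_{x<0}$ and $G(\Phi)=\Tr\eta(\Phi)$, where $\eta$ acts on the eigenvalues. The function $G$ is smooth with gradient $\eta'(\Phi)\preceq0$; to check smoothness on a bounded set, cut off $\eta$ and use Fourier inversion. A noise direction $(\Phi^+)^{1/2}\xi(\Phi^+)^{1/2}$ acts only on the positive eigenspace of $\Phi$, so $G$ is locally constant along it. It\^o's formula therefore has no martingale term and no second-order term. By \eqref{eq:b} and $\eta'(\Phi)\Phi^+=0$, it reads
\[
dG(\Phi_t)=\alpha\,\E_{z\sim\N(0,\Phi_t^+)}\big[\psi(z)^\top\eta'(\Phi_t)\,\psi(z)\big]\,dt\le0 .
\]
Since $G\ge0$ and $G(\Phi_0)=0$, we have $G(\Phi_t)=0$, that is, $\Phi_t\in\Sp$.

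Now take any $\Sp$-valued solution up to explosion, and put $y_t=\Tr\Phi_t\ge|\Phi_t|$. By \eqref{eq:trace} its drift is at most $\gamma y_t$, and its quadratic variation has rate $2\Tr(\Phi_t^2)\le2y_t^2$. Let $k\ge2$ and $C_k=k\gamma+k(k-1)$. By It\^o's formula, $e^{-C_kt}y_t^k$, stopped when $y$ reaches a level $n>y_0$, is a supermartingale. The level is thus reached by time $t$ with probability at most $e^{C_kt}y_0^k/n^k$, so there is no explosion. Fatou's lemma then gives $\E\,y_t^k\le e^{C_kt}y_0^k$.
\end{proof}

\end{document}
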